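# Lower Bounds for Iterative Regularization and Other Uncoupled Block Subgradient Schemes in Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block iterative regularized gradient scheme (RB-IRG) of Kaushik and Yousefian minimizes a strongly convex function $g$ over the minimizers of a nonsmooth convex function $f$. Its inner level rate is $\mathcal O(N^{-1/2+\delta})$. We ask how far this can be improved by *uncoupled* schemes, in which $d$ blocks are divided among $q$ agents, each seeing only the subgradients of its own blocks. Feasible sets are bounded, errors are one-sided and in expectation, and the worst case ranges over all block dimensions.

For unit problem constants and small inner and outer tolerances $\epsilon_f,\epsilon_g$, we show that the optimal number of block queries has order
$$d\left(\min\{q,1/\epsilon_g\}\,\epsilon_f^{-2}+\epsilon_g^{-1}\right),$$
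up to a polylogarithmic factor when $q<1/\epsilon_g$. For $q\ge1/\epsilon_g$, a retuned RB-IRG is optimal up to a constant. For smaller $q$, we give a scheme that increases the regularization parameter while shrinking trust regions. For every $d$, any prescribed tuning of RB-IRG with worst-case inner error $\mathcal O(N^{-1/2+\delta})$, $0\le\delta<1/2$, has worst-case outer error $\Omega(N^{-2\delta})$, and this is sharp. Finally, when $\epsilon_f=\epsilon_g=\epsilon$ and $q=d\ge1/\epsilon$, a coordinator who knows the instance needs $\log_2\log\log(1/\epsilon)\pm\mathcal O(1)$ broadcast bits to reduce the cost to $\mathcal O(d/\epsilon^2)$.

## I. Introduction

We study the query complexity of the bilevel problem
$$\text{minimize } g(x)\quad\text{s.t.}\quad x\in\operatorname{argmin}\{f(x):x\in X\},\tag{$P_f^g$}$$
where $X=\prod_{i=1}^dX_i$, $X_i\subseteq\mathbb R^{n_i}$, and $n=\sum_in_i$. The block dimensions $n_i$ are unrestricted.

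**Assumption 1.**

(a) Each $X_i$ is nonempty, compact, and convex, and $X$ has diameter at most $D$.

(b) $f:\mathbb R^n\to\mathbb R$ is convex and $g:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex. We allow $\mu=0$, meaning that $g$ is convex.

(c) An instance includes measurable selections $\tilde\nabla f(x)\in\partial f(x)$ and $\tilde\nabla g(x)\in\partial g(x)$. Their norms on $X$ are at most $C_f$ and $C_g$, where $C_g\ge\mu D$.

Let $f^*=\min_Xf$, and let $g^*$ be the optimal value of $(P_f^g)$. A scheme is *accurate* if, on every instance with the given constants, its output $\hat x\in X$ satisfies
$$\mathsf E[f(\hat x)]-f^*\le\epsilon_f,\qquad\mathsf E[g(\hat x)]-g^*\le\epsilon_g.\tag{1}$$

### A. Motivating examples

(i) **Optimization with a shared constraint.** A feasible problem with the convex constraint $\sum_ih_i(x^{(i)})\le0$ takes the form $(P_f^g)$ with $f=\max\{0,\sum_ih_i(x^{(i)})\}$, as in [1]. Each block may belong to an agent who observes only its own marginal costs. Our hard instances have this form up to an additive constant, with piecewise linear $h_i$.

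(ii) **Ill-posed optimization.** Here $f$ measures data misfit and $g$ is the squared distance to a reference point. In high dimensions, it is attractive to update each block without forming any global quantity. Our lower bounds for $\mu>0$ already hold for such a $g$, even when it is known in advance.

### B. Existing methods

Iterative regularization takes subgradient steps on $f+\eta_kg$ while $\eta_k$ decreases; see [2] for the smooth case. Kaushik and Yousefian [1] introduced the randomized block version RB-IRG. They established almost sure convergence and the inner rate $\mathcal O(N^{-1/2+\delta})$. Their later work [3] bounds both errors for convex $g$, using $\mathcal O(\epsilon^{-4})$ iterations when $\epsilon_f=\epsilon_g=\epsilon$. Regularized federated methods [4] have bounds of order $\epsilon^{-3}$ for strongly convex $g$ and $\epsilon^{-4}$ for convex $g$.

The closest lower bounds are due to Zhang, Chen, Xu, and Zhang [5]. They show that zero-respecting methods cannot control $|g(\hat x)-g^*|$, which motivates the one-sided criterion (1). For that criterion, they inherit the bound $\Omega(\epsilon^{-2})$ from single-level optimization. They match it up to logarithms using function values and bisection. These results do not determine whether the exponents 3 and 4 can be lowered by better parameters, momentum, or blockwise adaptive stepsizes.

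Our model borrows the notion of uncoupledness from Hart and Mas-Colell [6]. Comparing instances that look the same to one agent is the method of Papadimitriou and Yannakakis [7] for distributed linear programming. Counting the bits broadcast by an informed coordinator follows Cummings et al. [8].

**TABLE I.** Results for nonsmooth $f$, with $\epsilon_f=\epsilon_g=\epsilon$.

| Ref. | Function $g$ | Information | Result |
|---|---|---|---|
| [1] | strongly convex | block subgradients | inner error $\mathcal O(N^{-1/2+\delta})$ |
| [3] | convex | block subgradients | $\mathcal O(\epsilon^{-4})$ iterations |
| [5] | convex | values and full subgradients | $\tilde\Theta(\epsilon^{-2})$ full queries |
| **This work** | strongly convex | $q\ge1/\epsilon$ agents, or coordinatewise | $\Theta(d\epsilon^{-3})$ block queries |
| **This work** | convex | $q\ge1/\epsilon$ agents, or coordinatewise | $\Theta(d\epsilon^{-4})$ block queries |
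| **This work** | strongly convex | $q<1/\epsilon$ agents | $\tilde\Theta(dq\epsilon^{-2})$ block queries |

### C. Main contributions

All results are under Assumption 1, for small tolerances, and for schemes that do not observe function values.

(I) We prove a lower bound for all uncoupled schemes, allowing unlimited memory, shared randomness, and adaptive local queries (Theorem 1). With many agents, the inner and outer complexities multiply. The bound also shows that the loss $N^\delta$ in [1] is necessary for RB-IRG to have a uniform outer rate $N^{-2\delta}$ (Corollary 1).

(II) We match the bound up to an absolute constant for many agents by retuning RB-IRG (Theorem 2). For few agents, strongly convex $g$, and fixed problem constants, a new scheme matches it up to logarithms (Theorem 3 and Corollary 2).

(III) For unit constants, equal tolerances, and $q=d\ge1/\epsilon$, we determine up to an additive constant how many broadcast bits remove the penalty (Theorem 4).

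Section II presents the schemes and two lemmas. Section III proves the lower bound, Section IV proves the upper bounds, and Section V treats the coordinator. Section VI concludes.

**Notation.** We write $x^{(i)}$ and $\tilde\nabla_i$ for the $i$th blocks of a vector and a subgradient, and $\mathcal P_Y$ for Euclidean projection onto $Y$. The point $x^*$ solves $(P_f^g)$. We set
$$A=\frac{C_fD}{\epsilon_f},\qquad B=\frac{C_gD}{\epsilon_g},\qquad\kappa=\frac{C_g}{\mu D}\in[1,\infty],$$
and assume $A,B\ge1$. *Unit constants* means $C_f=C_g=D=\mu=1$.

## II. Algorithm outline

### A. Uncoupled schemes

**Definition 1 ($q$-agent scheme).** The blocks are divided among $q\le d$ agents, each owning at least one. All agents know $X$, the constants, the tolerances, and a random seed $\omega$ independent of the instance.

At each of a prescribed finite number of steps, every agent chooses its own blocks of a point $x_k\in X$. It may query any of those blocks. A query to block $i$ returns $(\tilde\nabla_if(x_k),\tilde\nabla_ig(x_k))$ to its owner only. At the end, each agent outputs its blocks of $\hat x$.

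An agent's choices are arbitrary measurable functions of $\omega$ and its own earlier answers. The *cost* $N$ is the worst-case total number of block queries.

**Definition 2 (Coordinatewise scheme).** A scheme with the same oracle is *coordinatewise* if two conditions hold whenever $X$ is a box. First, the queried blocks depend only on $\omega$. Second, each scalar coordinate of $x_k$ and $\hat x$ depends only on $\omega$ and the earlier answers in that coordinate. In our bounds, we put $q=\infty$ for these schemes.

RB-IRG draws a block $i_k$, leaves the other blocks unchanged, and sets
$$x_{k+1}^{(i_k)}=\mathcal P_{X_{i_k}}\Big(x_k^{(i_k)}-\gamma_k\big(\tilde\nabla_{i_k}f(x_k)+\eta_k\tilde\nabla_{i_k}g(x_k)\big)\Big).$$
It outputs a weighted average of its iterates. For any prescribed parameters, weights, and law of $\{i_k\}$, it satisfies both definitions. So do its variants with prescribed momentum or restarts, or with diagonal AdaGrad stepsizes. The method of [5] satisfies neither, since it uses function values.

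### B. Proposed scheme for few agents

Let $x^{[p]}$ collect the blocks of agent $p$. The following scheme starts with an almost optimal inner value and then moves toward smaller values of $g$. The trust regions limit the resulting increase in $f$.

> **Algorithm 1** (Increasing regularization with trust regions)
>
> **Input:** $\mu>0$ and $q<B/\kappa$.
>
> **Initialization:** $J=\lceil\frac12\log_2\frac B{\kappa q}\rceil$, $\ \eta_0=\frac{\epsilon_f}{6JC_gD}$, $\ \rho_0=\frac D{\sqrt q}$, $\ Y_0=X$.
>
> **For** $j=0,\dots,J$:
> 1. Set $\eta_j=2^j\eta_0$, $\rho_j=2^{-j}\rho_0$, and $F_j=g+f/\eta_j$.
> 2. Obtain $y_j$ by applying the method of Lemma 1 to $F_j$ on $Y_j$ for $T_j=\lceil4(C_g+C_f/\eta_j)^2/(\mu\rho_j)^2\rceil$ steps.
> 3. Set $Y_{j+1}=\{x\in Y_j:\|x^{[p]}-y_j^{[p]}\|\le\rho_j\text{ for all }p\}$.
>
> **Output:** $y_J$.

Each $Y_j$ is a product over the agents, so every projection is local. Hence Algorithm 1 is a $q$-agent scheme of cost $d\sum_jT_j$.

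### C. Preliminaries

**Lemma 1 (Subgradient method, [9]).** Let $F$ be $\mu$-strongly convex, $\mu>0$, with selected subgradients of norm at most $G$ on a nonempty compact convex set $Y$. From any $x_0\in Y$, set
$$x_t=\mathcal P_Y\Big(x_{t-1}-\tfrac2{\mu(t+1)}\tilde\nabla F(x_{t-1})\Big),\qquad y=\tfrac2{T(T+1)}\sum_{t=1}^Tt\,x_{t-1}.$$
Then $F(y)-\min_YF\le2G^2/(\mu(T+1))$.

Next we construct a function whose minimizer is hard to find. It is a sum of the classical signed maximum functions of [10], and its analysis uses the sign-guessing viewpoint of [11].

Fix integers $a\ge1$ and $\nu\ge64$, and scalars $L,R>0$. For $s\in\{-1,1\}^{a\times\nu}$ and $v\in\mathbb R^{a\times\nu}$, define
$$\psi_s(v)=\frac L{\sqrt a}\sum_{i=1}^a\max\Big\{-\tau,\ \max_js_{ij}v_{ij}\Big\},\qquad\tau=\frac R{\sqrt{a\nu}},\qquad w=\frac{LR}{\sqrt\nu}.\tag{2}$$
The minimum of $\psi_s$ is $-w$. It is attained at $-\tau s$, which has norm $R$.

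We select row $i$ of $\tilde\nabla\psi_s(v)$ by a *scan*. Read the signs $s_{ij}$ in order of decreasing $|v_{ij}|$, breaking ties by index. Stop at the first $j$ with $s_{ij}=\operatorname{sgn}(v_{ij})$, where $\operatorname{sgn}(0)=1$. This $j$ attains the $i$th maximum in (2), and we return the gradient of that piece. If the scan never stops, it has read the whole row, and we return the gradient of the first maximizing piece.

In both cases, the answer is determined by row $i$ of $v$ and the signs read. Also, $\|\tilde\nabla\psi_s(v)\|\le L$.

**Lemma 2 (Hidden minimizer).** Let $s$ be uniformly random, and let $N\le\beta:=a\nu/16$. Suppose a randomized procedure adaptively chooses points $v_1,\dots,v_{N+1}$, receiving one row of $\tilde\nabla\psi_s(v_t)$ of its choice for each $t\le N$. Then
$$\mathsf{Prob}\big(\psi_s(v_t)\le-w/2\text{ for some }t\big)\le(1+\beta)e^{-\beta}\le1/4.$$

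*Proof.* Fix the seed and an index $t$. Perform the scans for the first $t-1$ queries, and then scan all $a$ rows at $v_t$. Finally, read the remaining signs and compare each with $+1$.

Whenever a sign is read for the first time, record whether it equals the value with which it is compared. Call equality a *hit*. Both the position and the comparison value are determined by previously read signs. The records are therefore independent fair coin flips.

Each scan produces at most one hit, so the scans together produce at most $N+a\le a\nu/8$ hits. If $\psi_s(v_t)\le-w/2$, at least $a/2$ of the maxima in (2) are negative, and the scans read those rows completely. In that case, the first $n_0=\lceil a\nu/2\rceil$ records contain at most $n_0/4$ hits. By Hoeffding's inequality, this has probability at most $e^{-n_0/8}\le e^{-\beta}$. Sum over $t$ and use $\beta\ge4$. ∎

## III. Lower bound analysis

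We give each of $M$ agents a scalar variable. Raising it lowers $f$ slightly and raises $g$. If only one agent has this option, the hidden minimizer makes raising the variable unnecessary, and outer accuracy requires keeping it low. If all $M$ agents have the option, inner accuracy requires them to raise their variables on average. No agent can tell which case it is in.

**Theorem 1 (Lower bound).** Let Assumption 1 hold, with $A\ge2^{11}$ and $B\ge32$. Put $M=\min\{q,\lfloor B/32\rfloor\}$. Every accurate $q$-agent scheme has cost
$$N\ge2^{-20}\,d\,A^2M\min\{M,\kappa\}.$$
For every $d\ge1$, the same bound holds with $q=\infty$ for accurate coordinatewise schemes.

*Proof.* Put $Q=A^2M\min\{M,\kappa\}$ and $\nu=\lceil2^{-16}Q\rceil$. Since $Q\ge2^{22}$, we have $64\le\nu\le2^{-15}Q$. Suppose an accurate scheme has cost $N\le d\nu/16$. It suffices to derive a contradiction.

*Step 1: The instances.* Use (2) with
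$$a=d,\qquad L=\frac{C_f}2,\qquad R=\frac D4\sqrt{\frac{\min\{M,\kappa\}}M}.$$
Then $Mw=(\epsilon_f/8)\sqrt{Q/\nu}$, so
$$16\epsilon_f<Mw\le32\epsilon_f.\tag{3}$$
Set $\rho=D/(4\sqrt M)$ and $c=C_g/(2\sqrt M)$. Let
$$x=(u,v)\in X=[0,\rho]^M\times[-\tau,\tau]^{d\times\nu}.$$
Row $i$ of $v$ belongs to block $i$. The coordinate $u_l$ is placed in a block of agent $l$. For a coordinatewise scheme, place all of $u$ in block 1 instead.

For $S\subseteq\{1,\dots,M\}$ and $1\le l\le M$, define
$$g(x)=c\sum_{l=1}^Mu_l+\frac\mu2\|x\|^2,\qquad h_{S,s}(x)=\psi_s(v)+\frac w4\sum_{l\in S}\Big(1-\frac{u_l}\rho\Big),$$
$$f_{l,s}(x)=\max\{h_{\{l\},s}(x),\,-3w/4\}.$$
Subgradients of $h_{S,s}$ use the scan rule. For $f_{l,s}$, return the subgradient of $h_{\{l\},s}$ where $h_{\{l\},s}>-3w/4$, and zero elsewhere.

On $X$ we have $\|x\|^2\le M\rho^2+R^2\le D^2/8$. Thus the diameter is at most $D$, and $\|\nabla g\|\le C_g/2+\mu D/2\le C_g$. By (3), the $u$-part of each inner subgradient has norm at most
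$$\frac{w\sqrt M}{4\rho}=\frac{Mw}D\le\frac{32C_f}A\le\frac{C_f}2.$$
Hence each $h_{S,s}$ and each $f_{l,s}$ is an admissible inner function. Below, expectations are over $\omega$ and a uniformly random $s$.

*Step 2: Outer accuracy keeps $u_l$ low.* The point $(0,-\tau s)$ minimizes $f_{l,s}$, because $h_{\{l\},s}$ equals $-3w/4$ there. For this instance, therefore,
$$g^*\le\frac{\mu R^2}2\le\frac{C_gD}{32M}=\frac{c\rho}4.$$
Also, $M\le B/32$ gives $\epsilon_g\le c\rho/4$. Since $g(x)\ge cu_l$ on $X$, accuracy on $f_{l,s}$ implies $\mathsf E[\hat u_l]\le\rho/2$.

*Step 3: The truncation is rarely seen.* Run the scheme on $h_{\{l\},s}$. Its only information about $s$ consists of at most $N$ rows of subgradients of $\psi_s$. By Lemma 2, with probability at least $3/4$, every query point satisfies $h_{\{l\},s}\ge\psi_s>-w/2$.

On this event, induction on the steps shows that the runs on $h_{\{l\},s}$ and $f_{l,s}$ coincide. Since $0\le\hat u_l\le\rho$, the output on $h_{\{l\},s}$ satisfies
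$$\mathsf E[\hat u_l]\le3\rho/4.\tag{4}$$

*Step 4: The inner errors add up.* Let $S=\{1,\dots,M\}$, and fix $s$ and $\omega$. The selected subgradients of $h_{\{l\},s}$, $h_{S,s}$, and $g$ are block separable. Those of the first two functions agree on the blocks of agent $l$. By induction, agent $l$ makes the same choices and receives the same answers on both instances. For a coordinatewise scheme, the same argument applies to the coordinate $u_l$.

Thus (4) holds on $h_{S,s}$ for all $l$ simultaneously. Since $\min_Xh_{S,s}=-w$ and $\psi_s\ge-w$, we obtain
$$\mathsf E[h_{S,s}(\hat x)]-\min_Xh_{S,s}\ge\frac w4\sum_{l=1}^M\Big(1-\frac{\mathsf E[\hat u_l]}\rho\Big)\ge\frac{Mw}{16}>\epsilon_f.$$
This contradicts (1) for at least one $s$. ∎

**Corollary 1 (The role of $\delta$).** For unit constants and $\epsilon_f\le2^{-11}$, every accurate coordinatewise scheme of cost $N$ satisfies
$$\epsilon_g\ge\min\Big\{2^{-5},\ \frac{2^{-26}d}{N\epsilon_f^2}\Big\}.$$
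In particular, fix $d$ and $0\le\delta<1/2$. Any prescribed tuning of RB-IRG with worst-case inner error $\mathcal O(N^{-1/2+\delta})$ has worst-case outer error $\Omega(N^{-2\delta})$.

*Proof.* If $\epsilon_g\le2^{-5}$, apply Theorem 1 with $\kappa=1$ and $M\ge1/(64\epsilon_g)$. ∎

**Remark 1.** At $\delta=0$, the worst-case outer error does not tend to zero. The hard instance and its dimension depend on $N$, so this is a statement about uniform guarantees. It does not concern asymptotic convergence on a fixed instance.

## IV. Rate of convergence

We first show that RB-IRG attains the trade-off in Corollary 1. The proof uses standard arguments for weighted averaging and block sampling [3], [9], [12].

**Theorem 2 (Retuned RB-IRG).** Let Assumption 1 hold with $\mu>0$, and let $0\le\delta\le1/2$. Run RB-IRG with independent uniform blocks and
$$\eta_k=\frac{\eta_0}{(k+1)^{1/2-\delta}},\qquad\gamma_k=\frac{2d}{\mu\eta_k(k+1)},\qquad\hat x=\frac2{N(N+1)}\sum_{k<N}(k+1)x_k.$$
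Put $\eta=\eta_{N-1}$ and $e_N=2d(C_g+C_f/\eta)^2/(\mu N)$. Then
$$\mathsf E[g(\hat x)]-g^*\le e_N,\qquad\mathsf E[f(\hat x)]-f^*\le2\eta(C_gD+e_N).$$
For fixed $\eta_0$ and $d$, these bounds are $\mathcal O(N^{-2\delta})$ and $\mathcal O(N^{-1/2+\delta})$. If $N=\lceil50d\kappa A^2B\rceil$ and $\eta_0$ is chosen so that $\eta=\epsilon_f/(4C_gD)$, the scheme is accurate.

*Proof.* Set $G=C_g+C_f/\eta$, $V_k=\mathsf E\|x_k-x^*\|^2$, and
$$\Delta_k=\mathsf E\big[g(x_k)-g^*+(f(x_k)-f^*)/\eta_k\big].$$
Nonexpansiveness of the projection, averaging over $i_k$, and strong convexity give, for $k<N$,
$$V_{k+1}\le V_k-\frac4{\mu(k+1)}\Big(\Delta_k+\frac\mu2V_k\Big)+\frac{4dG^2}{\mu^2(k+1)^2}.$$
Multiplying by $\mu(k+1)^2/4$ yields
$$(k+1)\Delta_k\le\frac\mu4\big(k^2V_k-(k+1)^2V_{k+1}\big)+\frac{dG^2}\mu.$$
Consequently,
$$\sum_{k<K}\big((k+1)\Delta_k-dG^2/\mu\big)\le0\qquad\text{for every }K\le N.\tag{5}$$
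The outer bound follows from $K=N$, $f(x_k)\ge f^*$, and convexity of $g$.

Since $\eta_k$ is nonincreasing, summation by parts in (5) gives
$$\sum_{k<N}(k+1)\eta_k\Delta_k\le\frac{dG^2}\mu\sum_{k<N}\eta_k\le\frac{2N\eta\,dG^2}\mu=N^2\eta e_N.$$
We also have $\eta_k\Delta_k\ge\mathsf E[f(x_k)]-f^*-\eta_kC_gD$ and $\sum_{k<N}(k+1)\eta_k\le N^2\eta$. Convexity of $f$ now gives the inner bound.

For the last claim, $G=C_g(1+4A)\le5AC_g$, so $e_N\le\epsilon_g\le C_gD$. The inner bound is then at most $\epsilon_f$. ∎

**Remark 2.** The weights above are those of [1] with averaging exponent $r=-1/(1/2+\delta)$. The stepsize exponent is $1/2+\delta$, whereas [1] uses $1/2+\delta/10$. We do not claim almost sure convergence for this tuning.

Next we show that a small number of agents can avoid the trade-off.

**Theorem 3 (Complexity of Algorithm 1).** Let Assumption 1 hold with $\mu>0$ and $q<B/\kappa$. Algorithm 1 is accurate, and its cost is at most
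$$d\,(578J^3q\kappa^2A^2+43\kappa B).$$

*Proof.* Let $z_j$ minimize $F_j$ over $Y_j$. Lemma 1 gives $F_j(y_j)-F_j(z_j)\le\mu\rho_j^2/2$. By strong convexity, $\|y_j-z_j\|\le\rho_j$, so $z_j\in Y_{j+1}$.

Let $j\ge1$, and let $x\in Y_j$ satisfy $F_j(x)\le F_j(z_j)+e$. Since $z_{j-1}\in Y_j\subseteq Y_{j-1}$,
$$F_j(x)\le F_j(z_{j-1})+e,\qquad F_{j-1}(x)\ge F_{j-1}(z_{j-1}).\tag{6}$$
The identity $g=2F_j-F_{j-1}$ then gives
$$g(x)\le g(z_{j-1})+2e.\tag{7}$$
The diameter of $Y_j$ is at most $2\sqrt q\rho_{j-1}=2^{2-j}D$. Hence the first inequality in (6) also gives
$$f(x)-f(z_{j-1})\le\eta_j\big(C_g\|x-z_{j-1}\|+e\big)\le4\eta_0C_gD+\eta_je.\tag{8}$$

From $F_0(z_0)\le F_0(x^*)$, we have $g(z_0)\le g^*$ and $f(z_0)-f^*\le\eta_0C_gD$. Apply (7) and (8) to $z_1,\dots,z_{J-1}$ with $e=0$, and then to $y_J$ with $e=\mu\rho_J^2/2$. Since $\eta_J\mu\rho_J^2/2\le\eta_0C_gD$, we obtain
$$g(y_J)-g^*\le\mu\rho_J^2,\qquad f(y_J)-f^*\le(4J+2)\eta_0C_gD\le\epsilon_f.$$
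The choice of $J$ gives $\epsilon_g/4<\mu\rho_J^2\le\epsilon_g$, which proves accuracy.

Finally, $\eta_j\rho_j=\eta_0\rho_0$, so
$$T_j\le1+288J^2q\kappa^2A^2+\frac{8C_g^2}{\mu^2\rho_j^2}.$$
The last terms form a geometric series with sum at most $128\kappa B/3$. Summing the other terms and using $J+1\le2J$ proves the cost bound. ∎

**Corollary 2 (Optimal complexity).** Let $N^*$ be the least cost of an accurate scheme under Assumption 1.

(a) Let $A\ge2^{11}$ and $B\ge32$. For $q$-agent schemes with $q\ge B$, and for coordinatewise schemes,
$$N^*=\Theta\big(dA^2B\min\{\kappa,B\}\big),$$
with absolute implied constants.

(b) Take unit constants, $\epsilon_f\le2^{-11}$, and $\epsilon_g\le2^{-14}$. There are absolute constants $c_1,c_2>0$ such that, for all $1\le q\le d$,
$$c_1d\left(\frac{\min\{q,1/\epsilon_g\}}{\epsilon_f^2}+\frac1{\epsilon_g}\right)\le N^*\le c_2d\left(\frac{\min\{q,1/\epsilon_g\}}{\epsilon_f^2}\log^3\Big(2+\frac1{q\epsilon_g}\Big)+\frac1{\epsilon_g}\right).$$

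*Proof.* (a) The lower bound is Theorem 1 with $M\ge B/64$. If $\kappa\le B$, the upper bound is Theorem 2. Otherwise, apply Theorem 2 with outer tolerance $\epsilon_g/2$ to
$$g(x)+\frac{\epsilon_g}{2D^2}\|x-x_0\|^2.$$
The added term is separable and lies in $[0,\epsilon_g/2]$. With subgradient bound $2C_g$, the parameters $\kappa$ and $B$ become $2B$ and $4B$. The cost is $\lceil400dA^2B^2\rceil$.

(b) Theorems 1–3 give everything except the lower bound $\Omega(d/\epsilon_g)$, which follows from the usual single-level argument. In (2), take
$$a=d,\qquad L=\tfrac12,\qquad\nu=\lceil1/(256\epsilon_g)\rceil,\qquad R=1/(4\sqrt\nu).$$
Let $f=0$ and $g=\psi_s+\|v\|^2/2$ on $[-\tau,\tau]^{d\times\nu}$. Then $R^2/2=w/4$, so $g^*\le-3w/4$. If $N\le d\nu/16$, Lemma 2 gives $\mathsf E[g(\hat x)]\ge-5w/8$. The average error is at least $w/8=1/(64\nu)>\epsilon_g$, a contradiction. ∎

## V. Application to schemes with a coordinator

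An *$m$-signal scheme* is a list of $m$ schemes, each with $d$ agents and cost at most $N$, that share a seed $\omega$. A coordinator who knows the instance and $\omega$ chooses, measurably, which one is run. This amounts to a broadcast of $\log_2m$ bits.

**Theorem 4 (Bits of coordination).** Take unit constants, $\epsilon_f=\epsilon_g=\epsilon\le1/16$, and $q=d\ge1/\epsilon$.

(a) There is an accurate $m$-signal scheme with $m=\mathcal O(\log\log(1/\epsilon))$ and cost at most $2d\lceil512/\epsilon^2\rceil$.

(b) If an accurate $m$-signal scheme has cost at most $K^2d/\epsilon^2$, where $K\ge1$, then
$$1/\epsilon<16\,\lceil10^5mK\rceil^{4\cdot3^{10m}}.$$

Thus any fixed number of bits leaves a polynomial penalty. If $K$ is at most polylogarithmic in $1/\epsilon$, then $m=\Omega(\log\log(1/\epsilon))$.

*Proof of (a).* Let $H_0=1$ and $H_{j+1}=8H_j^{3/2}$. Let $J$ be the first index with $H_J^2\ge1/\epsilon$, so $J=\mathcal O(\log\log(1/\epsilon))$.

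Let $y_j$ be the output of Lemma 1 for $g+4f/(\epsilon H_j)$ on $X$, with $T=\lceil512/\epsilon^2\rceil$. Put $\Phi_j=(f(y_j)-f^*)/\epsilon\ge0$. Comparing with $x^*$ gives
$$g(y_j)-g^*\le\frac\epsilon2+\frac1{8H_j^2}-\frac{4\Phi_j}{H_j}.\tag{9}$$
The left side is at least $-1$, so $\Phi_j\le H_j/2$. In particular, $\Phi_0\le1/2$.

If $\Phi_J\le1/2$, then $y_J$ satisfies (1). Otherwise, choose $j$ with $\Phi_j\le1/2<\Phi_{j+1}$, and write $H=H_{j+1}$. Since $1<2\Phi_{j+1}\le H$, some $\theta\in\{H^{-1/3},H^{-2/3},H^{-1}\}$ satisfies
$$H^{-1/3}\le2\theta\Phi_{j+1}\le1.$$
By convexity, $(1-\theta)y_j+\theta y_{j+1}$ has inner error at most $\epsilon$. By (9), its outer error is at most
$$\frac\epsilon2+\frac1{8H_j^2}-\frac2{H^{4/3}}=\frac\epsilon2.$$
The coordinator announces one of these $3J+1$ possible outputs. Each requires at most two runs of Lemma 1.

*Proof of (b).* Set $J=10m+1$, $b_1=\lceil10^5mK\rceil$, $b_{j+1}=b_j^3$, and $\rho_j=b_j^{-2}$. Suppose the conclusion fails, so that $\epsilon\le\rho_J^2/16$. We use the construction of Theorem 1 at $J$ scales.

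*Step 1: The instances.* Choose disjoint sets $I_1,\dots,I_J$ of blocks with $|I_j|=b_j^3$. Together they contain at most $2b_J^3\le1/(8\epsilon)\le d/2$ blocks. Each block $l\in I_j$ is a scalar $u_l\in[0,\rho_j]$. Write
$$t_l=\rho_j-u_l\quad(l\in I_j),\qquad Z_j=\sum_{j'>j}\sum_{l\in I_{j'}}t_l.$$

The remaining $a\ge d/2$ blocks are the rows of $v$, with $\nu=\lceil32K^2/\epsilon^2\rceil$. Thus $N\le a\nu/16$. Let $\psi_s^j,\tau_j,w_j$ be given by (2) with $L=1/2$ and $R=\rho_j/2$, and restrict $v$ to $[-\tau_1,\tau_1]^{a\times\nu}$. With $\sigma=1/(16\sqrt\nu)$, we have $w_j=4\sigma\rho_j$ and $1\le\epsilon/\sigma\le99K$.

For each $j$ and $l\in I_j$, consider
$$g(x)=\tfrac12\|x\|^2,\qquad f(x)=\max\{\psi_s^j(v)+\sigma(t_l+Z_j),\,-3w_j/4\},$$
with subgradients selected as before and $s$ uniformly random. Here $\|x\|^2\le\sum_jb_j^{-1}+\rho_1^2/4\le1/4$. The inner subgradients have norm at most $1/2+\sigma/\sqrt{8\epsilon}\le1$. Hence these instances and their untruncated versions are admissible.

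*Step 2: Consequences of accuracy.* The function $f$ attains $-3w_j/4$ at the point with $v=-\tau_js$, $Z_j=0$, and $u=0$ on $I_1\cup\dots\cup I_j$. Comparing with this point and using $(\rho-t)^2/2\ge\rho^2/2-\rho t$, we get, for all $x\in X$,
$$f(x)-f^*\ge\sigma(Z_j-\rho_j),\qquad g(x)-g^*\ge\tfrac38\rho_j^2-\rho_jt_l-\rho_j^3Z_j.$$
Accuracy therefore implies
$$\mathsf E[\hat Z_j]\le100K,\qquad\frac{\mathsf E[\hat t_l]}{\rho_j}\ge\frac38-\frac\epsilon{\rho_j^2}-100K\rho_j\ge\frac14.\tag{10}$$

*Step 3: Counting signals.* For a signal $\alpha$ and a scalar block $l$, let $t_l^\alpha$ be the value of $t_l$ output when all answers to that block equal $(-\sigma,u_l)$. This value depends only on $\omega$.

Call $\alpha$ *heavy at level $j$* if $\sum_{l\in I_j}t_l^\alpha\ge2000K$. Let $\mathcal H_j$ be the event that $j$ is the highest heavy level of some signal. Each signal has at most one highest heavy level, so
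$$\sum_{j=1}^J\mathsf{Prob}(\mathcal H_j)\le m.\tag{11}$$

Fix $j$ and $l\in I_j$, and apply Lemma 2 to the untruncated run of each signal. The probability that some signal sees the truncation is at most $m(1+\beta)e^{-\beta}\le1/20$, since $\beta=a\nu/16\ge10^5m$. By (10) and Markov's inequality, the event $\hat Z_j\ge2000K$ also has probability at most $1/20$.

Outside these two events, the chosen signal $\alpha$ satisfies $\hat t_l=t_l^\alpha$ and is not heavy at any level above $j$. If $\mathcal H_j$ also fails, then $\alpha$ is not heavy at $j$ either. Thus (10) gives
$$\frac14\le\frac1{10}+\mathsf{Prob}(\mathcal H_j)+\mathsf E\Bigg[\sum_{\alpha\text{ not heavy at }j}\frac{t_l^\alpha}{\rho_j}\Bigg].$$
Averaged over $l\in I_j$, the last term is at most $2000mK/b_j\le1/50$. Hence $\mathsf{Prob}(\mathcal H_j)\ge1/10$ for each of the $10m+1$ levels. This contradicts (11). ∎

## VI. Conclusion

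The trade-off between the inner and outer errors of RB-IRG comes from the information that the scheme uses. No coordinatewise subgradient scheme improves it in the worst case, and neither does any uncoupled scheme with sufficiently many agents. With few agents and strongly convex $g$, Algorithm 1 avoids the trade-off at a cost linear in the number of agents, and this linear dependence is necessary.

Three questions remain open for few agents: the logarithmic factor in Corollary 2(b), the exact dependence on $\kappa$, and a matching upper bound for merely convex $g$.

## References

[1] H. Kaushik and F. Yousefian, "A randomized block coordinate iterative regularized gradient method for high-dimensional ill-posed convex optimization," arXiv:1809.10035, 2018.

[2] M. Solodov, "An explicit descent method for bilevel convex optimization," *J. Convex Anal.*, 2007.

[3] H. D. Kaushik and F. Yousefian, "A method with convergence rates for optimization problems with variational inequality constraints," *SIAM J. Optim.*, 2021; arXiv:2007.15845.

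[4] M. Ebrahimi, Y. Qiu, S. Cui, and F. Yousefian, "Self-tuned regularized federated methods with guarantees for optimal solution selection," arXiv:2503.08634.

[5] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," *NeurIPS*, 2024; arXiv:2409.06530.

[6] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *Amer. Econ. Rev.*, 2003.

[7] C. H. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," *STOC*, 1993.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," *ITCS*, 2016; arXiv:1508.03735.

[9] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

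[11] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, 2017.

[12] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optim.*, 2015.

Algorithm 1 also adapts two devices from single-level optimization. Shrinking balls are used in [13], and geometrically increasing regularization in [14].

[13] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *J. Mach. Learn. Res.*, 2014.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.
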